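\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx,times,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hyp}{\hat{\mathcal{F}}}
\newcommand{\FFP}{\mathcal{F}_{\mathrm{FP}}}
\newcommand{\FLC}{\mathcal{F}_{\mathrm{LC}}}
\newcommand{\FCA}{\mathcal{F}_{\mathrm{CA}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

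\title{Infinite-Time Universal Approximation of Dynamical Systems:\\ A Short Proof without Structural Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
S\'agodi and Park showed that Neural ODEs can follow the trajectories of a multistable system for all time, to any accuracy, outside an arbitrarily small set of initial conditions.
Their targets may have fixed points, limit cycles and normally hyperbolic continuous attractors.
We give a short, elementary proof for all three kinds of target.
We treat one initial condition at a time, match periods with Brouwer's fixed point theorem, and discretize continuous attractors with one explicit feedback term.
Structural stability, persistence of invariant manifolds, derivatives of the period and regularity of isochrons are not used.
The proof applies to every inward-pointing $C^1$ system in which almost every trajectory is asymptotic to an equilibrium or a periodic trajectory, with countably many periods in all.
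We also show that a closure property of the model class, which networks have and which the original proof uses tacitly, cannot be omitted.
\end{abstract}

%==============================================================================
\section{Introduction}\label{sec:intro}

Nearby vector fields have nearby trajectories on a bounded time interval.
On $[0,\infty)$ this fails for the systems commonly used to model decisions, rhythms and memory.
S\'agodi and Park~\cite{SP} identified three ways in which it fails and showed that a suitably chosen Neural ODE overcomes them all.
Their argument draws on the perturbation theory of Morse-Smale systems and of normally hyperbolic manifolds.
We show that each failure has a more direct remedy.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{B-type error} (reaching the wrong attractor). A single trajectory enters a trapping region in finite time, and so do its small perturbations. Dominated convergence then bounds the exceptional set, with no need to locate the separatrices.
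\item \textbf{P-type error} (drifting out of phase). The periods must be exact. They depend continuously on the field and can be varied independently, which is enough for Brouwer's theorem.
\item \textbf{D-type error} (collapse of a continuum of states). We keep finitely many orbits of the continuum and pull each nearby state towards the closest one. The pull need not be $C^1$-small, so no invariant manifold has to persist.
\end{itemize}

\subsection{Main Results (Informal)}

Call a target \emph{approximable} if, for all $\eps,\delta>0$, some Neural ODE has trajectory error below $\eps$ on $[0,\infty)$ outside a set of initial conditions of measure less than $\delta$.
The following results are from~\cite{SP}, apart from the extension in the third.

\begin{quote}
\textbf{Theorem FP} (Theorem~\ref{thm:fp}). \textit{Morse-Smale systems without cycles are approximable.}

\textbf{Theorem LC} (Theorem~\ref{thm:lc}). \textit{Morse-Smale systems with attracting cycles are approximable.}

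\textbf{Theorem CA} (Theorem~\ref{thm:ca}). \textit{Systems with normally hyperbolic manifolds of equilibria, or of cycles of equal period, are approximable. More generally, so are all asymptotically periodic systems.}
\end{quote}

\subsection{Contributions}

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item We derive the three theorems from \textbf{five elementary lemmas}, proved in full in Appendices~\ref{app:fp}--\ref{app:ca}. No lemma of~\cite{SP} is used.
\item We give \textbf{one tiling construction} for manifolds of equilibria and of cycles (Lemma~\ref{lem:tiling}). It does not require the target to be hyperbolic.
\item We show that \textbf{density of the model class is not enough} once the target has a periodic attractor (Proposition~\ref{prop:closure}).
\end{enumerate}

\paragraph{Scope.}
As in~\cite{SP}, targets are only $C^1$ and no architecture is fixed. Two points in the original statements need care.
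First, they assert that periods can be matched under $C^1$ density alone, although the proofs form sums or products within the class.
That assertion is false, so we state a closure assumption, which fully connected networks satisfy (Remark~\ref{rem:closure}).
Second, invariant manifolds have no boundary unless we say otherwise, as the persistence theorem quoted in~\cite{SP} requires.
Remark~\ref{rem:boundary} treats line attractors and cylinders.

\subsection{Related Work}

Finite-time universality of recurrent networks goes back at least to Funahashi and Nakamura~\cite{FN}.
Guarantees for all time were obtained under fading memory~\cite{BC} or incremental stability~\cite{HR}, both of which rule out competing attractors.

The closest work is~\cite{SP}, and we know of no other proof of its theorems.
We take from it the problem, the error criterion and three ideas: trapping trajectories in Lyapunov ellipsoids, adjusting periods by local changes of speed, and replacing a continuum by finitely many attractors.
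Li and Matzakos~\cite{LM} use contracting return maps to bound the error near a learned cycle by a linear function of time.
Lemma~\ref{lem:cycle} is the classical return-map argument for asymptotic phase~\cite{Hartman}, made uniform in the field.

Yamabe~\cite{Yamabe} proved that approximation from a dense convex set can preserve finitely many linear functionals exactly.
Lemma~\ref{lem:period} is a nonlinear version.
Its closest precedent is the work of Liu, L\"u and Zuazua~\cite{LLZ}, who use localized corrections and Brouwer degree to obtain exact finite-time interpolation by autonomous flows.
Pacifico et al.~\cite{Pacifico} impose exact equilibria on Neural ODEs.

Asymptotic phase near normally hyperbolic manifolds is classical~\cite{HPS,Aulbach}.
We include a short proof of the case we need, using a second-difference inequality in the spirit of Lewowicz~\cite{Lewowicz}.
The tiling lemma combines familiar devices: Voronoi cells, feedback that vanishes on the orbit to be stabilized~\cite{Pyragas}, and Alekseev's variation of constants~\cite{Alekseev}.

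%==============================================================================
\section{Preliminaries}\label{sec:prelim}

Let $\X\subset\R^n$ be bounded and open with smooth boundary, and let $\mu$ be normalized Lebesgue measure on $\X$.
A \emph{field} is an element $g$ of $C^1(\overline\X,\R^n)$, and $\ph^g_t$ is its flow.
It is \textbf{inward-pointing} if its outward normal component is negative on $\partial\X$.
This condition keeps trajectories in $\X$ and survives uniformly small perturbations.

The target $f$ is always inward-pointing. We write $\ph_t=\ph^f_t$, and $\omega(x)$ for the $\omega$-limit set of $x$.
We extend $f$ to a compactly supported $C^1$ field on $\R^n$ with Lipschitz constant $L$.
Then $\ph_t$ is an $e^{L|t|}$-Lipschitz diffeomorphism for each $t\in\R$.

\begin{definition}[Hypothesis classes]\label{def:class}
We consider three conditions on a class $\Hyp$ of fields.
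\begin{enumerate}[nosep]
\item[(H0)] $\Hyp$ is dense in $C^1(\overline\X,\R^n)$. This is the $C^1$ universal approximation property (UAP).
\item[(H1)] $\Hyp$ is dense and closed under multiplication by positive scalars.
\item[(H2)] $\Hyp$ contains a dense convex set.
\end{enumerate}
\end{definition}

Fully connected networks of a given depth and all widths, with a linear output layer, form a vector space.
For them (H0) implies (H1) and (H2), and (H0) holds for tanh or sigmoid activations~\cite{Hornik}.

\begin{definition}[Cycles and sinks]
A \textbf{cycle} is a nonconstant periodic orbit.
A \textbf{sink} is an equilibrium whose Jacobian has all eigenvalues in the open left half-plane, or a cycle whose linearized return map has spectral radius below $1$.
Its \textbf{basin} is the set of points whose trajectories converge to it.
\end{definition}

\begin{definition}[Morse-Smale system]
A field is \textbf{Morse-Smale} if its non-wandering set consists of finitely many hyperbolic equilibria and cycles, whose stable and unstable manifolds meet transversally.
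\end{definition}

By the stable manifold theorem~\cite{Hartman}, the points converging to a hyperbolic orbit other than a sink form an immersed $C^1$ manifold of dimension less than $n$.
Hence \emph{a Morse-Smale system has finitely many sinks, and their basins cover almost all of $\X$}.
We use nothing else about these systems.

\begin{definition}[Normally hyperbolic manifold]
A compact invariant $C^1$ submanifold $\M$ is \textbf{normally hyperbolic} if there is a continuous invariant splitting $\R^n=T_q\M\oplus E^s_q\oplus E^u_q$, $q\in\M$, such that $D\ph_t|_{E^s}$ and $D\ph_{-t}|_{E^u}$ decay exponentially as $t\to\infty$, uniformly in $q$ and faster than any tangential rate.
It is \textbf{isochronous} if it is a union of cycles of one period.
\end{definition}

%==============================================================================
\section{Approximation Metric}\label{sec:metric}

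\begin{definition}[$\eps$-$\delta$ closeness~\cite{SP}]
Put $\Delta(g,h,x)=\sup_{t\ge0}|\ph^g_tx-\ph^h_tx|$.
The fields $g$ and $h$ are \textbf{$\eps$-$\delta$ close} if $\mu\{x:\Delta(g,h,x)\ge\eps\}<\delta$.
\end{definition}

We set $\Delta=\infty$ if a trajectory leaves $\overline\X$.
The error $\Delta$ is Borel in $x$ and satisfies the triangle inequality in the fields.
For a Borel set $B$ and any $\eps>0$, dominated convergence gives
\begin{equation}\label{eq:dct}
\Delta(g,h_j,x)\to0\ \text{ for each }x\in B
\quad\Longrightarrow\quad
\mu\{x\in B:\Delta(g,h_j,x)\ge\eps\}\to0 .
\end{equation}
Thus our estimates need not be uniform in the initial condition.

%==============================================================================
\section{Main Results}\label{sec:main}

\subsection{Target Classes}

\begin{definition}[Target classes~\cite{SP}]
$\FFP$ consists of the Morse-Smale fields without cycles, and $\FLC$ of those with at least one attracting cycle.
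$\FCA$ consists of the fields for which each $\omega(x)$ lies in a hyperbolic equilibrium, a hyperbolic cycle, a normally hyperbolic manifold of equilibria, or an isochronous normally hyperbolic manifold.
\end{definition}

\begin{definition}[Asymptotically periodic field]\label{def:ap}
The field $f$ is \textbf{asymptotically periodic} if there is a countable set $\mathcal T\subset(0,\infty)$ such that, for almost every $x$, the sequence $(\ph_{mT}x)_{m\in\mathbb N}$ converges for some $T\in\mathcal T$.
\end{definition}

Let $\sigma(x)$ be the limit, using the first such $T$ in a fixed enumeration of $\mathcal T$.
The map $\sigma$ is Borel and $\ph_T$ fixes $\sigma(x)$. The Lipschitz bound over one period therefore gives
\begin{equation}\label{eq:phase}
|\ph_tx-\ph_t\sigma(x)|\to0\qquad(t\to\infty).
\end{equation}
If $x$ is an equilibrium or lies on a cycle, then $\sigma(x)$ lies on its orbit, so $\ph_T$ fixes $x$ and $\sigma(x)=x$.

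\subsection{Universal Approximation for Fixed Points}

\begin{theorem}[UAP for $\FFP$]\label{thm:fp}
Let $f\in\FFP$ be inward-pointing and let $\Hyp$ satisfy \textup{(H0)}.
For all $\eps,\delta>0$, some $\hat f\in\Hyp$ is $\eps$-$\delta$ close to $f$.
\end{theorem}

\begin{proof}[Proof Sketch]
Almost every trajectory enters a trapping ellipsoid of diameter less than $\eps$.
The trajectory of a sufficiently close field follows it there and is trapped too.
Apply~\eqref{eq:dct}. The full proof is in App.~\ref{app:fp}.
\end{proof}

\subsection{Universal Approximation for Limit Cycles}

\begin{theorem}[UAP for $\FLC$]\label{thm:lc}
Let $f\in\FLC$ be inward-pointing and let $\Hyp$ satisfy \textup{(H2)}.
For all $\eps,\delta>0$, some $\hat f\in\Hyp$ is $\eps$-$\delta$ close to $f$.
If $f$ has only one attracting cycle, \textup{(H1)} may replace \textup{(H2)}.
\end{theorem}

\begin{proof}[Proof Sketch]
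Changing the speed on each attracting cycle gives a simplex of fields whose periods surround those of $f$.
By Brouwer's theorem, a nearby simplex in $\Hyp$ contains a field with exactly the right periods.
The deviations of its return times from the period decay geometrically, so the phase error stays small.
The full proof is in App.~\ref{app:lc}.
\end{proof}

\begin{remark}[The closure assumption]\label{rem:closure}
For several cycles and for isochronous manifolds, the statements in~\cite{SP} list only (H0).
The proofs there take $\tilde f+\sum_i\alpha_i\hat\Phi_i$, with $\tilde f,\hat\Phi_i\in\Hyp$, to be a member of $\Hyp$.
Closure under such combinations implies (H2).
Proposition~\ref{prop:closure} shows that (H0) alone is insufficient, and that with two periodic attractors so is (H1).
\end{remark}

\subsection{Universal Approximation for Continuous Attractors}

\begin{theorem}[UAP for $\FCA$]\label{thm:ca}
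Let $f$ be inward-pointing and belong to $\FCA$ or, more generally, be asymptotically periodic.
Let $\Hyp$ satisfy \textup{(H2)}.
For all $\eps,\delta>0$, some $\hat f\in\Hyp$ is $\eps$-$\delta$ close to $f$.
If $\omega(x)$ consists of equilibria for almost every $x$, \textup{(H0)} may replace \textup{(H2)}.
\end{theorem}

\begin{proof}[Proof Sketch]
Choose a fine finite net of limit orbits, and let $p(z)$ be the point of their union nearest to $z$.
Add the feedback $c\,(p(z)-z)$ to $f$ near these orbits, inside slightly shrunken Voronoi cells.
For large $c$ the cells trap trajectories, and the chosen orbits become sinks with unchanged periods.
The feedback is normal to the orbits, so it barely affects the phase.
The argument for Theorems~\ref{thm:fp} and~\ref{thm:lc} now applies to the new field.
The full proof is in App.~\ref{app:ca}.
\end{proof}

%==============================================================================
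\section{Temporal Generalization}\label{sec:temporal}

As observed in~\cite{SP}, these theorems also control averaged errors.
Suppose $f$ and $\hat f$ are inward-pointing and $\eps$-$\delta$ close.
The error is at most $\diam\X$ on a set of measure less than $\delta$ and at most $\eps$ elsewhere. Hence, for $p\ge1$,
\[
\int_\X\limsup_{T\to\infty}\frac1T\int_0^T|\ph_tx-\ph^{\hat f}_tx|^p\,dt\,d\mu(x)\le\eps^p+\delta\,(\diam\X)^p .
\]

%==============================================================================
\section{Discussion}\label{sec:discussion}

\paragraph{Summary.}
The criterion asks only that most trajectories be followed, so the model need not reproduce the target's phase portrait.
The table shows what this saves.

\begin{center}\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Task & Proof in~\cite{SP} & Present proof\\
\midrule
Exceptional set & Palis-Smale theorem, neighborhoods of separatrices, uniform transient times & Dominated convergence\\
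\addlinespace
Exact periods & First variation of the period, diagonal dominance, inverse function theorem & Continuity and Brouwer's theorem\\
\addlinespace
Phase error & Lipschitz dependence of isochrons on the field & A geometric series\\
\addlinespace
Continuous attractors & Fenichel persistence and gradient perturbations, in two separate cases & One explicit feedback term\\
\bottomrule
\end{tabularx}
\end{center}

\paragraph{Limitations.}
Like the original theorems, ours assert existence and give neither a width bound nor a training method.
We do not recover the scaling estimates discussed in the remarks of~\cite{SP}.
Chaotic and quasiperiodic attractors, and continua of cycles with varying period, remain outside the argument.

%==============================================================================
%==============================================================================
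\appendix

\paragraph{Classical results versus our contributions.}
Besides basic measure theory and ODE theory (Gr\"onwall's inequality, continuous dependence, linear stability and return maps), Appendices~\ref{app:fp}--\ref{app:ca} use four classical facts:
\begin{itemize}[leftmargin=*,nosep]
\item the stable manifold theorem, as stated in Section~\ref{sec:prelim};
\item a continuous self-map of a simplex has a fixed point (Brouwer);
\item a Lipschitz function is differentiable almost everywhere (Rademacher);
\item within some distance of a $C^2$ embedded circle, the nearest point of the circle is unique and is a $C^1$ function~\cite{Foote}; one distance serves for all $C^2$-nearby circles (tubular neighborhoods).
\end{itemize}
Everything else is proved below.

\section{Proof of Theorem~\ref{thm:fp}}\label{app:fp}

\begin{lemma}[Tracking near an equilibrium]\label{lem:point}
Let the equilibrium $p$ be a sink of an inward-pointing field $g$, and let $h_j\to g$ uniformly.
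Then $\Delta(g,h_j,x)\to0$ for every $x$ in the basin of $p$.
\end{lemma}

\begin{proof}
Fix $\eps>0$. A quadratic Lyapunov function for $Dg(p)$ gives an ellipsoid $E$ about $p$, of diameter less than $\eps$, on whose boundary $g$ points strictly inward.
Choose $s$ with $\ph^g_sx$ in the interior of $E$.
For large $j$, the $h_j$-trajectory of $x$ is within $\eps$ of the $g$-trajectory on $[0,s]$ and lies in $E$ at time $s$, and $h_j$ points strictly into $E$.
After time $s$ both trajectories stay in $E$.
\end{proof}

\begin{proof}[Full proof of Theorem~\ref{thm:fp}]
Take $h_j\in\Hyp$ with $h_j\to f$.
By Lemma~\ref{lem:point}, $\Delta(f,h_j,x)\to0$ for almost every $x$. Apply~\eqref{eq:dct}.
\end{proof}

%==============================================================================
\section{Proof of Theorem~\ref{thm:lc}}\label{app:lc}

Let the cycle $\gamma$ be a sink of an inward-pointing field $g$.
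Take a hyperplane transverse to $\gamma$ at a point $p$, with a norm in which the linearized return map is a contraction.
Let $D$ be a small closed ball about $p$ in this hyperplane.
By the implicit function theorem, every $h$ in a $C^1$ neighborhood of $g$ has a return time $\tau_h$ and a return map $P_h$ on $D$, both continuous in $h$ for the $C^1$ topologies.
For $D$ and the neighborhood small enough, the $\tau_h$ are uniformly Lipschitz and the $P_h:D\to D$ are contractions with a common constant $\kappa<1$.
The fixed point $p_h$ of $P_h$ and its period
\[
T_\gamma(h)=\tau_h(p_h)
\]
are therefore continuous in $h$.

\begin{lemma}[Tracking near a cycle]\label{lem:cycle}
If $h_j\to g$ in $C^1$ and $T_\gamma(h_j)=T_\gamma(g)$, then $\Delta(g,h_j,x)\to0$ for every $x$ in the basin of $\gamma$.
\end{lemma}

\begin{proof}
Below, $C$ denotes constants independent of $h$ near $g$ and of $y\in D$.
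The $h$-trajectory of $y$ makes its $m$th return at the point $y_m=P_h^my$ and the time $t_m=\sum_{i<m}\tau_h(y_i)$.
Contraction and a geometric series give
\[
|y_m-p_h|\le C\kappa^m|y-p_h|,\qquad |t_m-mT_\gamma(h)|\le C|y-p_h| .
\]
For $t\in[t_m,t_{m+1}]$, compare $\ph^h_ty=\ph^h_{t-t_m}y_m$ with $\ph^h_tp_h=\ph^h_{t-mT_\gamma(h)}p_h$. Since $t-t_m$ and the speed are bounded,
\begin{equation}\label{eq:stable}
\sup_{t\ge0}|\ph^h_ty-\ph^h_tp_h|\le C|y-p_h| .
\end{equation}

The $g$-trajectory of $x$ crosses the interior of $D$ transversally at some time $s$, at a point $y$ as close to $p$ as we wish.
The $h_j$-trajectory then crosses $D$ at a time $s_j\to s$ and a point tending to $y$.
The curves $t\mapsto\ph^{h_j}_{t-s_j}p_{h_j}$ converge to $t\mapsto\ph^g_{t-s}p$ uniformly on $\R$, because they all have the same period.
Using continuous dependence on $[0,s+1]$, and~\eqref{eq:stable} for both fields afterwards, we get $\limsup_j\Delta(g,h_j,x)\le2C|y-p|$.
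Let $y\to p$.
\end{proof}

\begin{lemma}[Period matching]\label{lem:period}
Let the distinct cycles $\gamma_1,\dots,\gamma_k$ be sinks of $g$.
Assume \textup{(H2)}, or \textup{(H1)} with $k=1$, or \textup{(H0)} with $k=0$.
Then $g$ is a $C^1$ limit of fields $h\in\Hyp$ with $T_{\gamma_i}(h)=T_{\gamma_i}(g)$ for all $i$.
\end{lemma}

\begin{proof}
For $k=0$ this is (H0). Under (H1), multiply an approximation $h$ of $g$ by $T_{\gamma_1}(h)/T_{\gamma_1}(g)$, which tends to $1$ as $h\to g$.

Assume (H2). Choose smooth functions $\psi_i$ equal to $1$ on $\gamma_i$ and to $0$ on the other cycles. For small $a\in\R^k$ and $h$ near $g$, put
\[
g_a=\Big(1+\sum_ia_i\psi_i\Big)g,
\qquad
\Phi(h)=\Big(\frac{T_{\gamma_i}(g)}{T_{\gamma_i}(h)}-1\Big)_{i=1}^k .
\]
The field $g_a$ traverses $\gamma_i$ at $1+a_i$ times the original speed, so $\Phi(g_a)=a$.

Let $S\subset\R^k$ be a small simplex with $0$ in its interior.
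At each vertex $a$, approximate $g_a$ by a member $h_a$ of the dense convex set, and extend $a\mapsto h_a$ affinely to $S$.
Then $h_a\in\Hyp$, and $h_a$ is uniformly close to $g_a$.
Since $\Phi$ is continuous and $\{g_a:a\in S\}$ is compact, the continuous map
\[
a\longmapsto a-\Phi(h_a)=\Phi(g_a)-\Phi(h_a)
\]
sends $S$ into $S$ once the approximations are good enough.
At a fixed point, $\Phi(h_a)=0$.
Shrinking $S$ and the approximation errors makes this $h_a$ tend to $g$.
\end{proof}

Lemmas~\ref{lem:point}, \ref{lem:cycle} and~\ref{lem:period} together give the following.

\begin{corollary}[Finitely many sinks]\label{cor:sinks}
Take finitely many sinks of an inward-pointing field $g$, of which $k$ are cycles, and let $\Hyp$ be as in Lemma~\ref{lem:period}.
There are inward-pointing $h_j\in\Hyp$ with $\Delta(g,h_j,x)\to0$ for every $x$ in the basins of these sinks.
\end{corollary}

\begin{proof}[Full proof of Theorem~\ref{thm:lc}]
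Apply Corollary~\ref{cor:sinks} to all the sinks of $f$, and then~\eqref{eq:dct}.
\end{proof}

%==============================================================================
\section{Proof of Theorem~\ref{thm:ca}}\label{app:ca}

Normal hyperbolicity enters only through the first lemma.

\begin{lemma}[Asymptotic phase]\label{lem:phase}
Every inward-pointing $f\in\FCA$ is asymptotically periodic.
\end{lemma}

\begin{proof}
Each of the four kinds of set in the definition of $\FCA$ is a normally hyperbolic manifold $\M$ fixed pointwise by $\ph_T$, where $T$ is the period, or $T=1$ for equilibria.
Write $d(z)=\dist(z,\M)$ and $|v|_q=\dist(v,T_q\M)$.
The seminorm $|v|_q$ is uniformly comparable to $|v^s|+|v^u|$.
The forward flow expands $v^u$ and the backward flow expands $v^s$.
So for a large integer $N$, the map $F=\ph_{NT}$ satisfies
\[
|DF(q)v|_q+|DF(q)^{-1}v|_q\ge4|v|_q\qquad(q\in\M,\ v\in\R^n).
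\]
For $z$ near $\M$, let $q\in\M$ be a nearest point and $v=z-q$. Then $|v|_q=|v|=d(z)$.
As $F$ and $\M$ are $C^1$ and $Fq=q$, we have $d(F^{\pm1}z)=|DF(q)^{\pm1}v|_q+o(|v|)$, uniformly in $q$.
Hence, on a neighborhood $U$ of $\M$,
\begin{equation}\label{eq:convex}
d(Fz)+d(F^{-1}z)\ge3\,d(z).
\end{equation}

Suppose $\omega(x)\subset\M$, and put $x_m=F^mx$, so that $d(x_m)\to0$.
The map $F-\mathrm{id}$ is Lipschitz and vanishes on $\M$, so $|x_{m+1}-x_m|\le C\,d(x_m)$.
Whenever $x_a,\dots,x_b\in U$, summing~\eqref{eq:convex} gives
\begin{equation}\label{eq:length}
\sum_{m=a}^b|x_{m+1}-x_m|\le C\sum_{m=a}^bd(x_m)\le C\big(d(x_{a-1})+d(x_{b+1})\big).
\end{equation}
Thus $(x_m)$ converges.

It remains to see that only countably many periods occur.
Every cycle contained in $U$ lies in $\M$, by~\eqref{eq:convex} at a point of the cycle where $d$ is largest.
Cover one cycle of $\M$ by finitely many rational balls inside $U$.
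Every cycle in their union has period $T$, so the union determines $T$. There are countably many such unions.
\end{proof}

\begin{lemma}[Tiling]\label{lem:tiling}
Let $f$ be inward-pointing and asymptotically periodic, and let $\eps,\delta>0$.
There are an inward-pointing field $g$ and finitely many sinks of $g$ such that, for $x$ in a set of measure greater than $1-\delta$, the point $x$ lies in one of their basins and $\Delta(f,g,x)<\eps$.
If $\sigma(x)$ is an equilibrium for almost every $x$, these sinks can be taken to be equilibria.
\end{lemma}

\begin{proof}
\textbf{Step 1: A compact set of limit orbits.}
Sort the points $\sigma(x)$ by minimal period, with the equilibria as one class.
There are countably many classes.
By inner regularity of the image measure $\sigma_*\mu$, compact subsets of finitely many classes carry mass greater than $1-\delta$.
Under the last hypothesis of the lemma we use only the equilibria.
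The orbits through these subsets form a compact invariant set $A\subset\X$, and $W=\sigma^{-1}(A)$ has $\mu(W)>1-\delta$.

From now on $C$ denotes constants depending only on $f$ and $A$. We have
\begin{equation}\label{eq:equi}
|\ph_ta-\ph_tb|\le C|a-b|\qquad(a,b\in A,\ t\in\R).
\end{equation}
Within a class this is the Lipschitz bound over one period, and different classes in $A$ are a positive distance apart.
Since $f$ is $C^1$, the cycles in $A$ form a compact family of $C^2$ embedded circles.
They therefore have tubular neighborhoods of a common radius $r_0$.
We take $r_0<\dist(A,\partial\X)$, and so small that $|f|\ge2Lr_0$ on these cycles.

For $x\in W$, let $\beta_r(x)$ be the supremum of $|\ph_tx-\ph_t\sigma(x)|$ from the first time that $\dist(\ph_tx,A)\le r$ onwards.
If $x\in A$, then $\beta_r(x)=0$.
Otherwise the trajectory never meets $A$, so that first time tends to infinity as $r\to0$, and $\beta_r(x)\to0$ by~\eqref{eq:phase}.
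Fix $r\in(0,r_0)$ so small that, after shrinking $W$ while keeping $\mu(W)>1-\delta$,
\begin{equation}\label{eq:r}
C_*\,(\beta_r(x)+r)<\eps\qquad(x\in W).
\end{equation}
Here $C_*$ is the constant of Step~5, which depends only on $f$ and $A$.

\medskip\noindent
\textbf{Step 2: The tiles.}
Choose finitely many distinct orbits in $A$ whose union $\Gamma$ comes within $r/2$ of every point of $A$. Define
\[
d(z)=\dist(z,\Gamma),\qquad
\ell(z)=\min\{r,\ \text{distance from $z$ to the second nearest orbit}\},\qquad
\rho=d/\ell ,
\]
with $\ell=r$ if there is only one orbit.
Both $d$ and $\ell$ are $1$-Lipschitz, and $\ell$ is bounded away from $0$.
On the open set $\Omega=\{\rho<1\}$ we have $d<r$, and the nearest orbit is unique.
So the nearest point $p(z)\in\Gamma$ is a $C^1$ function on $\Omega$. The vector $v(z)=p(z)-z$ satisfies
\[
|v|=d,\qquad \nabla(d^2/2)=-v,\qquad v\perp f(p).
\]

If $d(z)<r$ and $z\notin\Omega$, then $z$ has two nearest points in $\Gamma$, so $d$ is not differentiable at $z$.
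Such points form a null set, which almost every trajectory avoids at all integer times.
Trajectories from $W$ eventually have $d<r$, so almost all of them meet $\Omega$.
Hence there is $\lambda\in(0,1)$ such that, after shrinking $W$ again while keeping $\mu(W)>1-\delta$, every trajectory from $W$ meets the compact set
\[
K=\{\rho\le\lambda\}\subset\Omega .
\]

\medskip\noindent
\textbf{Step 3: Feedback makes the tiles trapping.}
Put $c=(2L+1)/(1-\lambda)$ and
\[
g_j=f+c\,\chi_j\,v .
\]
Here $\chi_j:\R^n\to[0,1]$ is smooth, equals $1$ near $K$, and has compact support in $\Omega$ within distance $1/j$ of $K$.
The fields $g_j$ are $C^1$ and uniformly bounded, and they agree with $f$ on $\Gamma$ and near $\partial\X$.

Along a trajectory of $g_j$, where $\chi_j=1$, we have for almost all times
\[
\dot d\le(L-c)\,d\le-d,\qquad \dot\ell\ge-L\ell-c\,d .
\]
The first bound follows from $d\dot d=-\langle v,f(z)-f(p)\rangle-c\,d^2$.
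For the second, invariance of each orbit gives $\ell(\ph_tz)\ge e^{-Lt}\ell(z)$ for $t\ge0$, and the feedback has speed $c\,d$.
Together they give
\[
\dot\rho\le\big(2L-c(1-\rho)\big)\rho\le0\qquad\text{near }K .
\]
Thus $K$ is forward invariant under $g_j$, and $d$ decays there at least like $e^{-t}$.
Since $K$ is a neighborhood of $\Gamma$, this exponential decay makes each chosen orbit a sink of $g_j$, and their basins cover $K$.

\medskip\noindent
\textbf{Step 4: The cutoff does not prevent entry.}
Fix $x\in W$. Let $s$ be the first time with $\ph_sx\in K$, and put $y=\ph_sx$ and $z_j(t)=\ph^{g_j}_tx$.
We claim that, for large $j$,
\begin{equation}\label{eq:entry}
z_j(s)\in K\qquad\text{and}\qquad |z_j(t)-\ph_tx|\le r\quad(0\le t\le s).
\end{equation}
This is trivial if $s=0$, so assume $s>0$. Then $\rho(y)=\lambda$.
The two trajectories agree until the first time $s_j\le s$ at which they meet the support of $\chi_j$, and $s_j\to s$.
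As the speeds are bounded, both converge to $y$ uniformly on $[s_j,s]$. This proves the second assertion.

For the first, consider $w(t)=\ph_{s-t}(z_j(t))$ on $[s_j,s]$.
This curve runs from $y$ to $z_j(s)$. Uniformly as $j\to\infty$, we have $w\to y$ and
\[
\dot w=c\,\chi_j(z_j)\,D\ph_{s-t}(z_j)\,v(z_j)=c\,\chi_j(z_j)\,\big(v(y)+o(1)\big).
\]
Near $y$ the function $d$ is $C^1$, with $\langle\nabla d(y),v(y)\rangle=-d(y)$.
Also $\ell$ is $1$-Lipschitz and $|v(y)|=\lambda\,\ell(y)$. Therefore, almost everywhere,
\[
\frac{\mathrm d}{\mathrm dt}\log\rho(w)\le c\,\chi_j(z_j)\,\big(-1+\lambda+o(1)\big)\le0 .
\]
So $\rho(z_j(s))\le\rho(y)=\lambda$, which proves~\eqref{eq:entry}.

\medskip\noindent
\textbf{Step 5: The error after entry.}
Take $j$ satisfying~\eqref{eq:entry}, and write $z=z_j$ and $b=p(z(s))$.
By Step~3, $d(z(t))\le re^{-(t-s)}$ for $t\ge s$, and by continuity $p(z(t))$ stays on the orbit of $b$. We claim that
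\begin{equation}\label{eq:follow}
|z(t)-\ph_{t-s}b|\le Cr\qquad(t\ge s).
\end{equation}
This is immediate if $b$ is an equilibrium.
Otherwise write $p=p(z(t))=\ph_{\theta(t)}b$ with $\theta(s)=0$, and differentiate $\langle z-p,f(p)\rangle=0$.
The feedback is orthogonal to $f(p)$ and drops out, leaving
\[
\dot\theta=\frac{\langle f(z),f(p)\rangle}{|f(p)|^2-\langle z-p,\,Df(p)f(p)\rangle},
\qquad\text{so}\qquad
|\dot\theta-1|\le\frac{2Ld}{|f(p)|-Ld}\le Cd .
\]
Integration gives $|\theta(t)-(t-s)|\le Cr$, and~\eqref{eq:follow} follows.

Now put $a=\ph_s\sigma(x)\in A$.
Since $\dist(y,A)\le r$, we have $|\ph_tx-\ph_{t-s}a|\le\beta_r(x)$ for $t\ge s$.
Moreover,
\[
|a-b|\le|a-y|+|y-z(s)|+|z(s)-b|\le\beta_r(x)+2r .
\]
Combining these bounds with~\eqref{eq:equi}, \eqref{eq:entry} and~\eqref{eq:follow} gives
$\Delta(f,g_j,x)\le C_*(\beta_r(x)+r)$, which is less than $\eps$ by~\eqref{eq:r}.

Each $x\in W$ thus has both required properties for all large $j$.
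Since $\mu(W)>1-\delta$, Fatou's lemma shows that $g=g_j$ works for some $j$.
\end{proof}

\begin{proof}[Full proof of Theorem~\ref{thm:ca}]
By Lemma~\ref{lem:phase} we may assume that $f$ is asymptotically periodic.
Lemma~\ref{lem:tiling} gives a field $g$ and a set $B$, contained in the basins of finitely many sinks of $g$, with $\mu(B)>1-\delta/2$ and $\Delta(f,g,\cdot)<\eps/2$ on $B$.
Corollary~\ref{cor:sinks} and~\eqref{eq:dct} give $\hat f\in\Hyp$ with $\Delta(g,\hat f,\cdot)<\eps/2$ on $B$, outside a set of measure less than $\delta/2$.
The triangle inequality finishes the proof.
If almost every $\omega(x)$ consists of equilibria, the sinks are equilibria, and Corollary~\ref{cor:sinks} needs only (H0).
\end{proof}

\begin{remark}[Manifolds with boundary]\label{rem:boundary}
If $\M$ has a boundary, \eqref{eq:convex} still holds on a neighborhood $U$ of $\M\setminus\partial\M$, and the count of periods is unchanged.
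Suppose $\omega(x)\subset\M$ meets $\M\setminus\partial\M$. Then $(x_m)$ has a limit point $q$ there.
Once $x_m$ is close to $q$ with $m$ large, \eqref{eq:length} keeps the sequence in a ball about $q$ inside $U$, so it converges.

Only trajectories with $\omega(x)\subset\partial\M$ remain.
For an arc of equilibria these converge too, since $\omega(x)$ is connected. So Theorem~\ref{thm:ca} covers line attractors with endpoints.
For other manifolds with boundary, such as cylinders, it applies provided almost all of these remaining trajectories are asymptotic to trajectories on $\M$.
The proof in~\cite{SP} relies on this property as well.
Example~\ref{ex:edge} shows that some condition at the boundary is needed.
\end{remark}

%==============================================================================
\section{Necessity of the Hypotheses}\label{app:necessity}

This appendix is not used in the proofs above.

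\begin{proposition}[Density is not enough]\label{prop:closure}
Let $f\in\FCA$ be inward-pointing. Let $\M_1$ be a hyperbolic cycle or an isochronous normally hyperbolic manifold that attracts a set of positive measure.
Then there are $\eps,\delta>0$ and a $C^1$-dense class with no member $\eps$-$\delta$ close to $f$.
If there is a second such set $\M_2$, disjoint from $\M_1$, the class can be chosen closed under scalar multiplication.
\end{proposition}

\begin{proof}
Fix a small $\eps$.
Let $E_i(h)$ be the set of $x$ whose $h$-trajectory stays in $\overline\X$ and satisfies $|\ph^h_tx-\ph_ta|\le\eps$ for some $a\in\M_i$ and all large $t$. This is an $F_\sigma$ set.

Suppose $x\in E_i(h)\cap E_i(\alpha h)$ with $\alpha>0$ and $\alpha\ne1$.
Then $|\ph_{\alpha t}a-\ph_ta'|\le2\eps$ for some $a,a'\in\M_i$ and all large $t$.
Applying $\ph_{-t}$, which is uniformly Lipschitz on $\M_i$ by periodicity, shows that the whole cycle through $a$ lies within $C\eps$ of $a'$.
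This is impossible for small $\eps$, since the cycles in $\M_i$ have diameters bounded below.
So the sets $E_i(ch)$ are disjoint as $c$ ranges over the numbers of one sign, and
\[
\Lambda_i(h)=\{c\ne0:\mu(E_i(ch))>0\}
\]
is countable.
If $\delta$ is less than the measure attracted by $\M_i$, the proof of Lemma~\ref{lem:phase} shows that every $h$ that is $\eps$-$\delta$ close to $f$ has $1\in\Lambda_i(h)$.

For the first claim take the class $\{h:1\notin\Lambda_1(h)\}$.
It contains all but countably many multiples of any field, so it is dense.

For the second take $\{h:\Lambda_1(h)\cap\Lambda_2(h)=\emptyset\}$, which is closed under scalar multiplication.
Let $\psi$ be smooth, equal to $1$ within distance $\eps$ of $\M_1$ and to $0$ within distance $\eps$ of $\M_2$.
For small $b$, replacing $h$ by $(1+b\psi)h$ divides $\Lambda_1$ by $1+b$ and leaves $\Lambda_2$ unchanged.
These sets are then disjoint for all but countably many $b$, so the class is dense.
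\end{proof}

\begin{example}[Loss of phase at a boundary]\label{ex:edge}
On the disc of radius $5/2$, in polar coordinates $(R,\theta)$ and with $u=(R-2)_+$, consider the $C^1$ field
\[
\dot R=R\,(1-R^2)_+^2-u^3,\qquad \dot\theta=1+u^2/|\log u| ,
\]
where the last term is $0$ for $u=0$.
The annulus $1\le R\le2$ is isochronous. It has no normal directions, so it is vacuously normally hyperbolic.
Trajectories starting at $R>2$ have $u\sim(2t)^{-1/2}$, and hence $\theta(t)-t\sim\log\log t$.

Polynomial fields satisfy (H2), yet none has a trajectory $z$ that stays within $1/4$ of such a trajectory.
Otherwise each trajectory in the $\omega$-limit set of $z$ would stay within $1/4$ of some $2e^{i(t+\theta_0)}$.
That set would contain no equilibrium, so by the Poincar\'e-Bendixson theorem it would be a cycle.
Its period $T$ would lie in $2\pi\Z$, and the polar angle would increase by $T$ in each period.
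The times $t_m$ at which $z$ returns to a transversal would then satisfy $\theta(t_m)=mT+O(1)$, so that $mT-t_m\sim\log\log m$.
But the return map and the return time are analytic.
The return points therefore approach the cycle either exponentially fast or like a negative power of $m$, and $t_{m+1}-t_m-T$ is either summable or asymptotic to $bm^{-\alpha}$ with $b\ne0$ and $0<\alpha\le1$.
So $|mT-t_m|$ is bounded or grows at least like $\log m$, a contradiction.
\end{example}

\end{document}
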